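# Encoding Formulations under Arbitrary Branching Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

An encoding formulation represents a choice among $n$ ordered alternatives by distinct binary vectors. The modeler picks the encoding, but the solver picks the branching variables. We ask for the encoding whose *largest* branch-and-bound tree is smallest, on the one-dimensional test problem of Yıldız and Vielma and without cuts or presolve. Their unary, incremental and lexicographic binary encodings can all be driven to complete enumeration. We construct encodings on which every rule that branches on fractional variables makes at most $2^{O(\sqrt{\log n\log\log n})}$ branchings, and we prove that every encoding can be made to take $2^{\Omega(\sqrt{\log n})}$. We also show that a guarantee of $n^{o(1)}$ branchings is possible exactly when the number of binary variables may grow faster than $\log n$.

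*Keywords:* Mixed Integer Programming, Formulations, Branch-and-Bound, Ramsey Theory

## 1. Introduction

A choice among $n$ alternatives can be written in Mixed Integer Programming (MIP) by assigning distinct vectors $b^1,\dots,b^n\in\{0,1\}^m$ to the alternatives and imposing

$$\sum_{i=1}^n y_i=1,\qquad u=\sum_{i=1}^n b^iy_i,\qquad u\in\{0,1\}^m,\qquad y\in\mathbb R^n_+. \tag{1}$$

The *encoding* $B=(b^1,\dots,b^n)$ determines the effect of branching on $u$. The incremental encoding reproduces SOS1 branching [1], and the binary encoding gives logarithmic formulations [2]. Yıldız and Vielma [3] compare encodings on the problem

$$\min\Big\{z \;:\; -z\le x\le z,\ \ x=\sum_{i=1}^n a_iy_i,\ \ (y,u)\text{ satisfies (1)}\Big\}, \tag{2}$$

where $a_1<\dots<a_n$ are nonzero integers. They show that the incremental encoding can always solve (2) with one branching, whereas the unary and binary encodings may have to branch on $n/2$ and $\log_2 n$ variables.

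That one branching must be on the right variable, and a solver that chooses badly may enumerate all $n$ alternatives. Since encodings are meant to obtain good trees from a solver that the modeler does not control, it is natural to ask whether some encoding works well *whichever fractional variables the solver chooses*.

Two lines of work are close to this question. The first compares encodings through the branchings they make available. Owen and Mehrotra [4] and Dash, Günlük and Hildebrand [5] compare trees before and after binarization. Aprile, Conforti and Di Summa [6] rank a binarization by the fewest variables that must be convexified, and Huchette and Vielma [7] design encodings that imitate incremental branching. The second line fixes the formulation and varies the rule. Different rules can give exponentially different trees [8, 9], although certain random programs are easy under every variable selection rule [10]. We are not aware of work that optimizes the encoding against the worst rule.

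Let $W(n)$ be the smallest number of branchings that some encoding guarantees on (2), for all data and all rules, when neither cuts nor presolve are used. We prove that, for an absolute constant $c_0>0$,

$$c_0\sqrt{\log n}\ \le\ \log W(n)\ \le\ (1+o(1))\sqrt{6\log n\,\log\log n}. \tag{3}$$

Thus $W(n)=2^{(\log n)^{1/2+o(1)}}$, which is below every positive power of $n$ and above every power of $\log n$. The two sides of (3) differ by a factor of order $\sqrt{\log\log n}$, and we do not close this gap.

In Section 2, we describe the worst case combinatorially and evaluate the encodings of [3]. Sections 3 and 4 prove the upper and lower bounds in (3). In Section 5, we determine how many binary variables a subpolynomial guarantee requires. Throughout, $[n]:=\{1,\dots,n\}$ and logarithms are to base two.

## 2. Encoding Formulations and Worst-Case Branching

Fixing some of the variables $u_j$ restricts the support of $y$ to the alternatives whose vectors agree with the fixed values. We therefore identify a branch-and-bound node with a set $F\subseteq[n]$. Let $F^{j,\varepsilon}:=\{i\in F: b^i_j=\varepsilon\}$. Variable $j$ *splits* $F$ if $F^{j,0}$ and $F^{j,1}$ are both nonempty.

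A *tree on* $Y\subseteq[n]$ has root $Y$, and each internal node $F$ has the two children $F^{j,0},F^{j,1}$ for some $j$ that splits $F$. Leaves need not be singletons. Given a threshold $t\in[n-1]$, a node $F$ is *open* if $\min F\le t<\max F$. We define:

- $W(B)$, the largest number of open internal nodes, over all thresholds and all trees on $[n]$;
- $H(B)$, the largest number of internal nodes on a path from the root, over all trees on $[n]$.

Both are zero when $n=1$. We let $W(n):=\min_B W(B)$, with no restriction on $m$.

By a *run* we mean an execution of branch-and-bound that prunes by infeasibility, integrality and bound, and otherwise branches on a variable that is fractional in an optimal extreme point of the node's LP relaxation. The extreme point, the variable and the order of the nodes are arbitrary.

**Proposition 2.1.** *The largest number of branchings in a run on (2), over all data $a$, is $W(B)$.*

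*Proof.* If all $a_i$ have the same sign, the root is solved without branching. Otherwise $a_t<0<a_{t+1}$ for some $t$, and every threshold arises in this way. A node that is not open has a unique LP optimum, which is integral. An open node has LP value zero, while every feasible solution has positive value, so it cannot be pruned. Hence a run branches at exactly the open nodes that it creates. A fractional variable splits the node, so there are at most $W(B)$ branchings.

Conversely, suppose that $j$ splits an open node $F$. Then $b^i_j\ne b^{i'}_j$ for some $i\le t<i'$ in $F$, since otherwise $j$ would be constant on $F$. The unique LP solution supported on $\{i,i'\}$ with $z=0$ is an optimal extreme point, and $u_j$ is fractional in it. The ancestors of an open node are open, so a run can reproduce all open internal nodes of any tree. □

At the extreme points used in this proof, all fractional variables are equally far from being integral. Thus most-fractional branching attains $W(B)$ when ties, in the LP and among the variables, are broken unfavorably.

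We will use three elementary facts.

1. Deleting alternatives, or deleting variables while keeping the vectors distinct, cannot increase $W(B)$. Indeed, the branchings of the smaller encoding remain available in the larger one.
2. Given a tree on $[n]$ and a nonempty $A\subseteq[n]$, intersect every node with $A$, remove empty nodes and contract nodes with one child. This gives a tree on $A$. Its internal nodes are the sets $F\cap A$ that are split by the branching variable of $F$.
3. We have $\log n\le H(B)\le W(B)\le n-1$. The outer inequalities hold because a tree can have $n$ leaves and no more. For the middle one, place the threshold between two alternatives in the last internal node of a longest path.

The following proposition shows that the encodings of [3] give little or no protection against a bad rule.

**Proposition 2.2.**

1. *The unary and incremental encodings have $W(B)=n-1$.*
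2. *If $n\ge4$ is a power of two, every encoding in the hierarchy of [3, Section 4], including the lexicographic binary encoding, has $W(B)=n-1$.*
3. *If $B$ takes all $2^d$ patterns on some $d\ge1$ variables, then $W(B)\ge 2^{d-1}/d$. In particular, every ordering of $\{0,1\}^{\log n}$ has $W(B)\ge n/(2\log n)$.*

*Proof.* For Claim 1, take $t=1$. Both encodings can remove the largest remaining alternative, which gives the open internal nodes $[n],[n-1],\dots,[2]$.

Level $h=0$ of the hierarchy is the incremental encoding. At levels $h\ge1$, the first variable equals one exactly on $[n/2]$. Take $t=n/2$ and branch in the order $2,3,\dots,m,1$, skipping variables that do not split the node. If $h\ge2$, all variables except the first agree on $i$ and $i+n/2$, so every internal node is a union of such pairs. If $h=1$, variable $j$ equals one on $\{j,\dots,j+n/2-1\}$, and every internal node contains $\{n/2,n/2+1\}$ or $\{1,n\}$. In both cases all internal nodes are open and all leaves are singletons. This proves Claim 2.

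For Claim 3, Fact 1 lets us assume that $B$ is an ordering of $\{0,1\}^d$. Take $t=2^{d-1}$. Every bisection of the $d$-cube is crossed by at least $2^{d-1}$ edges [11], so at least $2^{d-1}/d$ crossing edges have the same direction $j$. If we branch on $j$ last, each of these edges is an open internal node. □

Although it is defined through (2), the quantity $W(B)$ controls every MIP in which one such choice is the only discrete component. This includes the formulations for a union of polyhedra in [3, Corollary 3.2].

**Proposition 2.3.** *Consider minimizing a linear function of $(y,v)$ subject to (1) and arbitrary linear constraints on $y$ and continuous variables $v$, and suppose that the optimal value $z^*$ is finite. If some branch-and-bound tree with $L$ leaves solves the incremental version, then every run on the version with encoding $B$ branches on at most $(L-1)W(B)$ nodes of LP value below $z^*$.*

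*Proof.* The LP value of a node depends only on its set of alternatives. The nonempty leaves of the incremental tree partition $[n]$ into at most $L$ intervals, each with LP value at least $z^*$. A node of smaller value lies in none of these intervals. It is therefore open for one of the at most $L-1$ thresholds between them. □

When an optimal solution is available as the incumbent, no other nodes are branched on. In that case, the worst rule on $B$ is within a factor $W(B)$ of the best rule on the incremental encoding.

## 3. Substitution Encodings

A tree can be large because many branchings leave both children open, or because it has long paths. The next lemma separates these two effects.

**Lemma 3.1.** *Let $[n]$ be partitioned into intervals $A_1,\dots,A_K$ such that, for any two of them, at most $g$ variables split both. Let $B|A_k$ denote the restriction of $B$ to $A_k$. Then*

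$$W(B)\le\max_k W(B|A_k)+\binom K2\,2^g\,H(B).$$

*Proof.* Fix a tree and a threshold $t$. If an open node lies within one interval, that interval contains $t$ and $t+1$. By Fact 2, at most $\max_k W(B|A_k)$ open internal nodes are of this kind.

Every other open node meets two intervals. For fixed $k\ne k'$, the nodes that meet both $A_k$ and $A_{k'}$ form a subtree containing the root. If a node has two children in this subtree, its branching variable splits both intervals. No variable is used twice on a path, so the subtree has at most $2^g$ leaves. It therefore contains at most $2^gH(B)$ internal nodes of the original tree. □

We can achieve $g=0$ by giving every interval its own variables. If these variables vanished outside their interval, a path could peel off the intervals one after another, as in the unary encoding. We will choose their outside values so that any path can work inside only a few intervals.

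Let $K\ge2$, and let $\sigma(k,k')\in\{0,1\}$ be given for all distinct $k,k'\in[K]$. A sequence of distinct indices $k_1,\dots,k_r$ is *homogeneous* if, for each $p$, the value $\sigma(k_p,k_q)$ is the same for all $q>p$. Let $\rho(\sigma)\ge2$ be the length of a longest homogeneous sequence.

Given an encoding $B$, we define an encoding $\sigma\circ B$ whose alternatives are the pairs $(k,i)\in[K]\times[n]$ in lexicographic order. It has $\lceil\log K\rceil$ *label* variables that spell $k-1$ in binary. It also has a variable $(k',j)$ for each $k'\in[K]$ and $j\in[m]$, whose value on $(k,i)$ is

$$\begin{cases} b^i_j & \text{if } k=k',\\ \sigma(k',k) & \text{if } k\neq k'.\end{cases}$$

This is an adaptation of the product construction for Ramsey colorings [12].

**Lemma 3.2.** *We have*

$$H(\sigma\circ B)\le\rho(\sigma)H(B)+K-1,\qquad W(\sigma\circ B)\le W(B)+\binom K2H(\sigma\circ B).$$

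*Proof.* Let $A_k:=\{k\}\times[n]$. The restriction to $A_k$ is $B$ together with constant variables, and only variables of the form $(k,j)$ can split $A_k$. The second inequality is thus Lemma 3.1 with $g=0$.

For the first, consider a path in a tree. Call a step from a node $F$ *inner for $k$* if its variable splits $F\cap A_k$. A step that is inner for no $k$ reduces the number of intervals that the node meets, so there are at most $K-1$ such steps. By Fact 2, at most $H(B)$ steps are inner for any one $k$.

List the indices that have an inner step as $k_1,\dots,k_r$, in the order of their first inner steps. The first inner step for $k_p$ fixes a variable $(k_p,j)$ to some value $\varepsilon$. The resulting node still meets $A_{k_q}$ for every $q>p$, so $\sigma(k_p,k_q)=\varepsilon$ for all such $q$. Hence the sequence is homogeneous and $r\le\rho(\sigma)$. □

**Theorem 3.3.** *For every $n$ there is an encoding with at most $n-1$ binary variables such that, as $n\to\infty$,*

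$$\log W(B)\le(1+o(1))\sqrt{6\log n\,\log\log n}.$$

*Proof.* Let $B_0$ have one alternative and no variables, and let $B_l:=\sigma\circ B_{l-1}$. Then $B_l$ has $K^l$ alternatives. Writing $\rho=\rho(\sigma)$, Lemma 3.2 gives

$$H(B_l)\le(K-1)\frac{\rho^l-1}{\rho-1}\le K\rho^l,\qquad W(B_l)\le\binom K2\sum_{p=1}^lH(B_p)\le K^3\rho^l. \tag{4}$$

Following Erdős [13], take $K=2^s$ and choose the values of $\sigma$ independently and uniformly. A fixed sequence of length $r$ is homogeneous with probability $2^{-(r-1)(r-2)/2}$. For $r=2s+3$, this probability is $2^{-(2s^2+3s+1)}$, and there are at most $2^{2s^2+3s}$ sequences. Hence $\rho\le2s+2$ with probability at least $1/2$.

Fix such a $\sigma$, let $l=\lceil(\log n)/s\rceil$, and keep the first $n$ alternatives of $B_l$. Of the variables, keep only those used in one tree with singleton leaves. These distinguish the alternatives, and there are at most $n-1$ of them. By Fact 1 and (4),

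$$\log W(B)\le3s+\Big(\frac{\log n}{s}+1\Big)\log(2s+2).$$

The choice $s=\lceil\sqrt{(\log n\log\log n)/6}\,\rceil$ gives the result. □

A small explicit $\sigma$ already gives a polynomial saving. Take $K=3$, and let $\sigma(k,k')=1$ exactly when $k'\equiv k+1\pmod 3$. Then $\rho=2$, so $H(B_l)\le 2^{l+1}$ and $W(B_l)\le12\cdot2^l$. For $n=3^l$, every run on (2) therefore makes at most $12\,n^{\log_32}\le 12\,n^{0.631}$ branchings.

## 4. A Lower Bound for All Encodings

We now show that a small value of $W(B)$ forces a structure resembling the substitution above, and that this structure creates long paths.

The path length $H(B)$ is essentially the eluder dimension of learning theory [14, 15]. Hons [16] proves a polynomial Ramsey theorem that forces long paths when the VC-dimension is fixed. Here the VC-dimension may grow with $n$, and the binary encoding has $H(B)=\log n$, so we must also use branchings that leave both children open.

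In this section, $B$ is a fixed encoding with $n\ge4$, and $W:=W(B)$. By Fact 3, $W\ge\log n\ge2$.

For nonempty $A,A'\subseteq[n]$, let $\tau(A,A')\ge 1$ be the largest number of leaves in a tree on $[n]$ in which every leaf meets both $A$ and $A'$. Shrinking $A$ or $A'$ cannot increase $\tau$.

**Lemma 4.1.**

1. *If $\max A<\min A'$, then $\tau(A,A')\le W$.*
2. *If $j$ splits both $A$ and $A'$, then $\tau(A,A')\ge\tau(A^{j,0},A'^{\,j,0})+\tau(A^{j,1},A'^{\,j,1})$.*

*Proof.* For Claim 1, take $t=\max A$. All leaves of an optimal tree are open, and branching once more at each of them makes them open internal nodes.

For Claim 2, take an optimal tree for $(A^{j,\varepsilon},A'^{\,j,\varepsilon})$ and intersect its nodes with $[n]^{j,\varepsilon}$. Every node still meets both sets, so we obtain a tree on $[n]^{j,\varepsilon}$. Join the trees for $\varepsilon=0,1$ by branching on $j$ at the root. □

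A *family* is a collection of at least two nonempty subsets of $[n]$ such that, of any two members, one lies entirely to the left of the other. For a family $\mathcal A$, let $\mu(\mathcal A)$ be the size of its smallest member, and let $\bar\tau(\mathcal A)$ be the average of $\tau$ over its unordered pairs of distinct members. By Lemma 4.1, $1\le\bar\tau(\mathcal A)\le W$.

The main step is the following lemma. Its loss is a fixed power of $W$, regardless of the number of variables.

**Lemma 4.2.** *There is an absolute constant $C\ge1$ with the following property. Every $Y\subseteq[n]$ with $|Y|\ge W^C$ has a family $\mathcal A$ of subsets such that $\mu(\mathcal A)\ge|Y|/W^C$ and no variable splits more than half of the members of $\mathcal A$.*

*Proof.* Let $c:=144^3$, $C:=2c+5$ and $r:=W^{c+4}$. Form a family from $r$ consecutive pieces of $Y$, each of size $N:=\lfloor|Y|/r\rfloor$. A *refinement* is a family obtained from this one by discarding some members and replacing the others by nonempty subsets. Choose a refinement $\mathcal A$ that maximizes

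$$P(\mathcal A):=\frac{|\mathcal A|\,\mu(\mathcal A)}{\bar\tau(\mathcal A)^c}.$$

Comparison with the initial family gives $|\mathcal A|\,\mu(\mathcal A)\ge rN/W^c$. Since $|\mathcal A|\le r$ and $\mu(\mathcal A)\le N$, it follows that

$$|\mathcal A|\ge W^4,\qquad\mu(\mathcal A)\ge\frac N{W^c}\ge\frac{|Y|}{2W^{2c+4}}\ge\frac{|Y|}{W^C}.$$

Now fix a variable $j$. Assign to each member $A$ that it splits a *type* $(\varepsilon,q)$, with $\varepsilon\in\{0,1\}$ and $q\ge1$ an integer, such that

$$2^{-q-1}<\frac{|A^{j,\varepsilon}|}{|A|}\le2^{-q}.$$

Since $q\le\log n\le W$, there are at most $2W$ types. The types that occur only once therefore account for at most $2W\le|\mathcal A|/4$ members.

Suppose that type $(\varepsilon,q)$ is shared by a set $\mathcal J$ of $\alpha|\mathcal A|\ge2$ members. We compare $\mathcal A$ with the two refinements

$$\mathcal A':=\{A^{j,\varepsilon}:A\in\mathcal J\},\qquad\mathcal A'':=(\mathcal A\setminus\mathcal J)\cup\{A^{j,1-\varepsilon}:A\in\mathcal J\}.$$

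They satisfy $\mu(\mathcal A')\ge2^{-q-1}\mu(\mathcal A)$ and $\mu(\mathcal A'')\ge(1-2^{-q})\mu(\mathcal A)$. The maximality of $P(\mathcal A)$ then gives

$$\bar\tau(\mathcal A')\ge(\alpha2^{-q-1})^{1/c}\,\bar\tau(\mathcal A)\ge\alpha\,2^{-(q+1)/2}\,\bar\tau(\mathcal A), \tag{5}$$

$$\bar\tau(\mathcal A'')\ge(1-2^{-q})^{1/c}\,\bar\tau(\mathcal A)\ge\big(1-2^{1-q}/c\big)\,\bar\tau(\mathcal A). \tag{6}$$

The last inequality uses $\ln(1-x)\ge-2x$ for $0\le x\le1/2$.

On the other hand, apply Claim 2 of Lemma 4.1 to the pairs within $\mathcal J$, and monotonicity of $\tau$ to all other pairs. The pairs within $\mathcal J$ make up at least a fraction $\alpha^2/2$ of all pairs, so

$$\bar\tau(\mathcal A)\ge\bar\tau(\mathcal A'')+\frac{\alpha^2}2\,\bar\tau(\mathcal A'). \tag{7}$$

Combining (5)–(7) yields $\alpha^3\le2^{5/2}\,2^{-q/2}/c$, and hence $\alpha\le2c^{-1/3}2^{-q/6}$. The types that occur more than once therefore account for a fraction of $\mathcal A$ that is at most

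$$4c^{-1/3}\sum_{q\ge1}2^{-q/6}<36\,c^{-1/3}=\frac14.$$

In total, $j$ splits at most half of the members. □

To turn these families into a long path, we adapt an argument used to find large cliques or stable sets in graphs [17, 18].

An *item* consists of a variable and two alternatives on which it differs. For $\varepsilon\in\{0,1\}$, an *$\varepsilon$-chain* is a sequence of items in which the variable of each item equals $\varepsilon$ on both alternatives of every later item. Suppose that we branch on these variables in order, always following the branch with value $\varepsilon$. Each variable splits the current node, because that node still contains the two alternatives of its item. Hence every $\varepsilon$-chain has length at most $H(B)\le W$.

For a set $Q$ of items, let $\ell_\varepsilon(Q)$ be the length of a longest $\varepsilon$-chain in $Q$. We call $Q$ *rich* if $\ell_0(R)\ell_1(R)\ge|R|$ for every $R\subseteq Q$. A single item is rich, subsets of rich sets are rich, and every rich set has at most $W^2$ items.

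**Lemma 4.3.** *Let $Q_1$ and $Q_2$ be disjoint rich sets. If every variable of $Q_1$ equals $\varepsilon$ on every alternative of $Q_2$, then $Q_1\cup Q_2$ is rich.*

*Proof.* Let $R=R_1\cup R_2$ with $R_1\subseteq Q_1$ and $R_2\subseteq Q_2$. An $\varepsilon$-chain in $R_1$ can be followed by any $\varepsilon$-chain in $R_2$. Thus

$$\ell_\varepsilon(R)\,\ell_{1-\varepsilon}(R)\ge\big(\ell_\varepsilon(R_1)+\ell_\varepsilon(R_2)\big)\max\{\ell_{1-\varepsilon}(R_1),\ell_{1-\varepsilon}(R_2)\}\ge|R_1|+|R_2|. \qquad\square$$

**Theorem 4.4.** *There is an absolute constant $c_0>0$ such that every encoding of $n\ge4$ alternatives, with any number of binary variables, satisfies $W(B)\ge2^{c_0\sqrt{\log n}}$.*

*Proof.* We claim that if $|Y|\ge2W^{Cl}$, then some rich set of at least $(5/4)^l$ items has all its alternatives in $Y$. For $l=0$, any two alternatives give an item.

For $l\ge1$, take the family $\mathcal A$ from Lemma 4.2. By induction, each member $A$ supports a rich set $Q_A$ of at least $(5/4)^{l-1}$ items. Fix one member $A$. The variable of each item in $Q_A$ is constant on at least half of the members. By averaging, there is a member $A'$ on which the variables of at least half of these items are constant. We have $A'\ne A$, because all these variables split $A$.

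At least a quarter of the items in $Q_A$ thus have variables with one common constant value on $A'$. By Lemma 4.3, adding these items to $Q_{A'}$ gives a rich set of at least $(5/4)^l$ items. This proves the claim.

Apply the claim to $Y=[n]$ with $l=\lfloor\log(n/2)/(C\log W)\rfloor$. Since $(5/4)^l\le W^2$, we have $l\le7\log W$. Therefore

$$\log n<1+C(l+1)\log W\le9C(\log W)^2,$$

and we may take $c_0=(9C)^{-1/2}$. □

Theorems 3.3 and 4.4 together give (3).

## 5. Selecting Encodings with Few Variables

The encodings of Section 3 may use almost $n$ binary variables. We now show that far fewer suffice for a subpolynomial guarantee, but that $O(\log n)$ variables do not. For $m\ge\lceil\log n\rceil$, let $W(n,m)$ be the minimum of $W(B)$ over encodings with at most $m$ variables.

The construction lets different intervals share variables, as long as any two of them share few. It uses set systems with small intersections, as in the designs of Nisan and Wigderson [19].

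**Lemma 5.1.** *Let $\gamma$ and $s$ be positive integers, and let $B$ encode $n$ alternatives with $\gamma s$ variables. Then there is an encoding $B'$ of $2^sn$ alternatives with $m'=(\gamma^2+1)s$ variables such that $W(B')\le W(B)+2^{6s}m'$.*

*Proof.* Choose words $w^1,\dots,w^{2^s}\in[\gamma]^{\gamma s}$ independently and uniformly. Two of them agree in at least $4s$ positions with probability at most

$$\binom{\gamma s}{4s}\gamma^{-4s}\le(e/4)^{4s}<4^{-s}.$$

There are fewer than $4^s$ pairs, so we can fix the words such that any two agree in fewer than $4s$ positions.

The alternatives of $B'$ are the pairs $(k,i)\in[2^s]\times[n]$ in lexicographic order. We use $s$ label variables for $k$, and a variable $(j,p)$ for each $j\in[\gamma s]$ and $p\in[\gamma]$. On $(k,i)$, variable $(j,p)$ equals $b^i_j$ if $p=w^k_j$ and zero otherwise.

The restriction to each interval $\{k\}\times[n]$ is $B$ together with constant variables. For any two intervals, fewer than $4s$ variables split both. Since $H(B')\le m'$, the result follows from Lemma 3.1. □

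**Theorem 5.2.** *Let $m(n)\ge\lceil\log n\rceil$. Then $W(n,m(n))=n^{o(1)}$ if and only if $m(n)/\log n\to\infty$.*

*Proof.* Suppose first that $m(n)/\log n\to\infty$, and fix an integer $l\ge2$. Start from a binary encoding of $2^s$ alternatives and apply Lemma 5.1 a total of $l-1$ times. Put $\gamma_1:=1$ and $\gamma_{p+1}:=\gamma_p^2+1$. We obtain an encoding of $2^{sl}$ alternatives with $\gamma_ls$ variables and $W(B)\le l\gamma_ls\,2^{6s}$.

Take $s=\lceil(\log n)/l\rceil$ and keep the first $n$ alternatives. For large $n$ this uses at most $m(n)$ variables, so $W(n,m(n))\le n^{6/l+o(1)}$. Since $l$ is arbitrary, $W(n,m(n))=n^{o(1)}$.

Conversely, suppose that $m(n)\le\gamma\log n$ for a constant $\gamma$ and infinitely many $n$. For such an $n$, consider an encoding with $m\le m(n)$ variables. Let $d$ be the largest number of variables on which it takes all patterns, so that $1\le d\le\log n$. The Sauer–Shelah lemma [20, 21] gives

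$$n\le\sum_{p=0}^d\binom mp\le(em/d)^d.$$

Writing $d=\theta\log n$, we obtain $\theta\log(e\gamma/\theta)\ge1$. The left side tends to zero with $\theta$, so $\theta\ge\theta_0$ for some $\theta_0>0$ that depends only on $\gamma$. Claim 3 of Proposition 2.2 now gives $W(B)\ge n^{\theta_0}/(2\log n)$. □

Finally, we note that these results are asymptotic and concern the worst rule on a single choice. They do not suggest that substitution encodings outperform the incremental encoding under a good rule, which solves (2) with one branching. What they quantify is the cost of being unable to rely on the rule: for a suitable encoding this cost is subpolynomial in $n$, and for no encoding is it polylogarithmic. Whether the factor $\log\log n$ in (3) is necessary remains open.
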